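# Data Selection for Subspace Clustering: Arbitrary Data, Dependent Subspaces, Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering is costly on large datasets, and a natural remedy is to cluster a small selection of the instances. Wang, Tu, Xu, and Zhang proved that selection loses nothing when the data lie exactly on independent subspaces. In this paper we treat arbitrary data and dependent subspaces. We prove that every dataset in $\mathbb R^d$ has a weighted subset of $\mathrm{poly}(d)\,(kr/\phi)^{O(\log r)}\,\tilde O(\epsilon^{-2})$ instances that preserves, within $1\pm\epsilon$, the cost of every family of $k$ subspaces of dimension at most $r$ whose pairwise angles have sine at least $\phi$. The size depends neither on the number $n$ of instances nor on their values. The exponent is optimal up to a constant factor, and without the angle condition the size must be exponential. A selection with exponent $O(\log^2 r)$ can be computed in time *linear* in $n$. The results hold for the squared loss and for the robust $\ell_{2,1}$ and entrywise $\ell_1$ losses.

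## Introduction

In subspace clustering we are given instances $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{d\times n}$, and we seek $k$ subspaces of dimension at most $r$ such that each instance is close to one of them. Leading methods such as sparse subspace clustering (Elhamifar and Vidal 2013) and low-rank representation (Liu, Lin, and Yu 2010) work with an $n\times n$ matrix, which is impractical when $n\gg d$.

Wang et al. (2014) proposed to select a few instances, cluster them, and classify the others. They showed that $O(kr)$ instances suffice for noise-free data on linearly independent subspaces. Their selection rule relies on exact linear dependencies, so any noise must first be removed completely. Independence also forces the dimensions of the subspaces to sum to at most $d$.

This leaves the question behind their method open: how many instances must be kept when the data are noisy and the subspaces are dependent? The general theory of coresets gives a discouraging answer. For unrestricted subspaces, the known bounds require bounded integer coordinates and are exponential in $kr$. Exponential size is in fact necessary (Theorem 4).

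We show that the answer changes once the subspaces are pairwise disjoint, even at inverse polynomial angles. Our contributions are as follows.

- We prove that a quasi-polynomial number of instances preserves the cost of all such clusterings at once. No assumption is made on the data. To our knowledge, no selection bound independent of $n$ and of the data values was known for this problem.
- We prove a matching lower bound. When $k=r$ and $d$ and $1/\phi$ are polynomial in $r$, the optimal size is $\exp(\Theta(\log^2 r))$. The lower bound already holds at angles of $60^\circ$.
- We select in time linear in $n$, without first solving the clustering problem. In general this costs a factor $\log r$ in the exponent. For the squared loss, a second algorithm attains the optimal exponent at constant angles, and polynomial size for well-conditioned independent subspaces.

We begin with notation and earlier work. We then present the method and its guarantees. All proofs follow the references.

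## Notation and Assumptions

Datasets are finite multisets of nonzero vectors. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathrm{dist}$ for Euclidean distance. The distance to a list of subspaces is the distance to its nearest member. An *arrangement* $\mathcal A$ is a nonempty list of at most $k$ subspaces, each of dimension at most $r$, where $k\ge2$ and $2\le r\le d$.

**Assumption 1 (Separation).** *For distinct members $\mathcal S_a,\mathcal S_b$ of $\mathcal A$ and all $\mathbf u\in\mathcal S_a$, we have $\mathrm{dist}(\mathbf u,\mathcal S_b)\ge\phi\|\mathbf u\|$. Here $0<\phi\le1$.*

We call such an arrangement *separated*, and we put
$$N=kr/\phi .$$
Assumption 1 quantifies the condition $\mathcal S_a\cap\mathcal S_b=\{\mathbf 0\}$. Wang et al. (2014) state this pairwise condition, but their proofs use the stronger property that the sum of all the subspaces is direct. Assumption 1 allows $kr\gg d$, and it restricts only the candidate solutions.

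The loss $\ell(\mathbf x,\mathcal A)$ is any one of
$$\mathrm{dist}(\mathbf x,\mathcal A)^2,\qquad \mathrm{dist}(\mathbf x,\mathcal A),\qquad \min_{\mathcal S\in\mathcal A}\min_{\mathbf s\in\mathcal S}\|\mathbf x-\mathbf s\|_1 .$$
The second is the usual loss for outlying instances, and the third for grossly corrupted entries. Let $\mathrm{cost}(\mathbf X,\mathcal A)=\sum_i\ell(\mathbf x_i,\mathcal A)$. For $0<\epsilon<1$, an *$\epsilon$-coreset* is a set $\mathcal I\subset[n]$ with positive weights $w_i$ such that every separated $\mathcal A$ satisfies
$$\Big|\sum_{i\in\mathcal I}w_i\,\ell(\mathbf x_i,\mathcal A)-\mathrm{cost}(\mathbf X,\mathcal A)\Big|\le\epsilon\,\mathrm{cost}(\mathbf X,\mathcal A).$$

Running times count real arithmetic operations, with the SVD at its usual cost. The general algorithm is given a number $\beta\ge1$ such that all instances have norm at most $2^\beta$, and any at most $2r$ independent instances form a matrix with least singular value at least $2^{-\beta}$. For $b$-bit integer data, $\beta=O(r(b+\log d))$ works. This number affects the running time only.

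## Related Work

### Data Selection for Subspace Clustering

Wang et al. (2014) select a basis and then add instances that link basis vectors of the same subspace. We keep their three-step scheme and replace the selection rule. Other scalable methods compress the self-expression dictionary (Traganitis and Giannakis 2017) or cluster a random subsample under a probabilistic model (Li, Hannig, and Mukherjee 2018). They do not aim to preserve the cost of every candidate solution.

### Coresets for Projective Clustering

Small coresets are known for a single subspace (Sohler and Woodruff 2018; Lin, Mirrokni, and Woodruff 2026). For several flats, Har-Peled (2004) ruled out small coresets for covering points in $\mathbb R^3$ by two slabs. Positive results for general $k$ and $r$ assume integer coordinates of magnitude at most $\Delta$ (Edwards and Varadarajan 2005; Varadarajan and Xiao 2012a; Feldman, Schmidt, and Sohler 2020). The best bound we know has a factor $(r\log(d\Delta))^{O(kr)}$ (Tukan et al. 2022). These results allow intersecting subspaces, which ours do not.

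### Tools

We use sensitivity sampling (Langberg and Schulman 2010; Feldman and Langberg 2011), the peeling and projection arguments of Varadarajan and Xiao (2012a; 2012b), and iterated size reduction (Braverman et al. 2021). The capped reweighting in Lemma 7 and the symmetry argument for leverage scores in Lemma 8 are adapted from Cohen et al. (2015). The reweighting serves as a regularized form of the radial isotropic position used for subspace recovery by Hardt and Moitra (2013). Our determinant potential is familiar from online row sampling (Cohen, Musco, and Pachocki 2016). Tensor lifts were used for subspace clustering by Vidal, Ma, and Sastry (2005).

## Methodology

Algorithm 1 gives the overall method. Its main task is to find instances that are *redundant*, in the sense that no separated arrangement can fit almost all the data while fitting one of these instances badly.

**Algorithm 1: Subspace Clustering with Data Selection**

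1. **Scoring:** remove redundant instances by Algorithm 2, and repeat until none are left. Give each instance a score inversely proportional to the number of instances present when it was removed.
2. **Selection:** sample in proportion to the scores and reweight. Repeat Lines 1 and 2 on the sample, as specified in the proof of Theorem 2.
3. **Clustering:** run a base method on the weighted sample to obtain a separated arrangement.
4. **Classification:** assign each instance to the subspace of least loss.

### Covers

Put $\Gamma=100\sqrt r$, and let $0\le j\le r$ and $0<\alpha<1/2$. A *$(j,\alpha)$-cover* of a dataset $Z$ is a nonempty list $\mathcal L$ of subspaces of dimension at most $3j/2$ with the following property. For every subspace $\mathcal S$ of dimension at most $j$ and every $\delta\ge0$,
$$\big|\{\mathbf x\in Z:\ \mathrm{dist}(\mathbf x,\mathcal S)\le\delta,\ \ \mathrm{dist}(\mathbf x,\mathcal L)>\Gamma\delta\}\big|\le\alpha|Z| .$$
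One list thus accounts for every $j$-dimensional cluster at every noise level. Lemmas 6 and 7 construct short covers. For $j=0$ the zero subspace alone is a cover.

### Finding Redundant Instances

Suppose that a set of instances lies near a subspace $\mathcal V$ of dimension $D$. By separation, at most one member of an arrangement can nearly contain more than half of the dimensions of $\mathcal V$. A cover accounts for the clusters of all the other members. So the instances farthest from the cover mostly belong to one cluster, and they can certify other instances of that cluster. This reasoning fails only when the noise level is comparable to the distance to the cover. In that case we may replace $\mathcal V$ by a member of the cover, which has smaller dimension.

Algorithm 2 chooses one subset that works in both cases. Its parameters are
$$\theta=\frac{\phi^2}{400},\qquad q=\min\{q'\in\mathbb N:\ q'\ge 2r,\ 2^{q'}\ge(1+q'/\theta)^{2r}\},\qquad \alpha=\frac{\phi^2}{800\,qkr}.$$
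Note that $q=O(r\log N)$.

**Algorithm 2: Redundant Instances**

1. Compute an $(r,\frac1{4k})$-cover $\mathcal L$ of $\mathbf X$. Group the $\lceil n/2\rceil$ instances closest to $\mathcal L$ by their nearest member. Let $Z$ be the largest group and $\mathcal V$ its member.
2. Let $D=\dim\mathcal V$. If $D=0$ or $|Z|<q$, **return** $Z$.
3. Compute a $(\lfloor D/2\rfloor,\alpha)$-cover $\mathcal L$ of $Z$.
4. In order of decreasing distance to $\mathcal L$, form blocks $Z_1,\dots,Z_q$ of $s=\lfloor|Z|/q\rfloor$ instances each.
5. Let $\bar{\mathbf x}$ be the projection of $\mathbf x$ onto $\mathcal V$, and let $\mathbf u_{\mathbf x}=\bar{\mathbf x}/\|\mathbf x\|$. As operators on $\mathcal V$, put
$$\mathbf C_b=\frac1s\sum_{\mathbf x\in Z_b}\mathbf u_{\mathbf x}\mathbf u_{\mathbf x}^T,\qquad \mathbf G_b=\theta\mathbf I+\mathbf C_1+\dots+\mathbf C_b .$$
6. Choose $b$ with $\mathrm{tr}(\mathbf G_{b-1}^{-1}\mathbf C_b)\le1$. Let $H=\{\mathbf x\in Z_b:\mathbf u_{\mathbf x}^T\mathbf G_{b-1}^{-1}\mathbf u_{\mathbf x}\le2\}$.
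7. The *depth* of $\mathbf y\in H$ is the probability that $\bar{\mathbf y}\bar{\mathbf y}^T\preceq\sum_{i=1}^{4D-1}\bar{\mathbf z}_i\bar{\mathbf z}_i^T$ for independent uniform $\mathbf z_i\in H$. Choose $H'\subset H$ containing all instances of depth at least $1/4$ and none of depth below $1/8$.
8. Group $H'$ by nearest member of $\mathcal L$. Replace $Z$ by the largest group and $\mathcal V$ by its member. Go to Line 2.

**Theorem 1 (Redundancy).** *For every dataset $\mathbf X$, Algorithm 2 returns a set $Y$ of at least $n/\gamma$ instances with the following property. If $\mathcal A$ is separated, $\delta\ge0$, and at most $n/\gamma$ instances of $\mathbf X$ are farther than $\delta$ from $\mathcal A$, then every instance of $Y$ is within $\gamma\delta$ of $\mathcal A$.*

*(a) With the covers of Lemma 6, $\gamma=N^{O(\log r)}$.*

*(b) With the covers of Lemma 7, $\gamma=N^{O(\log^2r)}$. The algorithm then succeeds with probability $1-\xi$, in time*
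$$nd\,N^{O(\log r)}\log(2/\xi)+N^{O(\log N)}\,\mathrm{poly}(d,\beta,\log(2/\xi)).$$

## Theoretical Analysis

### Data Selection for Arbitrary Data

**Theorem 2 (Data Selection).** *Fix any of the three losses.*

*(a) Every dataset has an $\epsilon$-coreset of size $d^{O(1)}N^{O(\log r)}\epsilon^{-2}\log^2(2/\epsilon)$.*

*(b) With probability at least $0.9$, an $\epsilon$-coreset of size $d^{O(1)}N^{O(\log^2r)}\epsilon^{-2}\log^2(2/\epsilon)$ is computed in time*
$$nd\,N^{O(\log^2r)}+N^{O(\log N+\log^2r)}\,\mathrm{poly}(d,\beta,\log n).$$

Suppose that the base method is within a factor $c$ of the best separated arrangement on the coreset. Then its output is within $c(1+\epsilon)/(1-\epsilon)$ of the best separated arrangement on $\mathbf X$, whatever the noise. Also, a separated arrangement contains the selected instances if and only if it contains all of $\mathbf X$. For noise-free data, selection therefore leaves the set of exact separated solutions unchanged.

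### Independent or Widely Separated Subspaces

For $\kappa\ge1$, call an arrangement *$\kappa$-independent* if $\|\mathbf s_a\|\le\kappa\|\sum_b\mathbf s_b\|$ for all $a$ and all choices of $\mathbf s_b\in\mathcal S_b$.

**Theorem 3.** *For the squared loss and every dataset, a coreset of size $\mathrm{poly}(d,M)/\epsilon^2$ is computed with probability at least $0.9$ in time $n\cdot\mathrm{poly}(d,M)$, where*

*(a) $M=kr\kappa$ if the coreset is required for $\kappa$-independent arrangements;*

*(b) $M=(kr)^{\phi^{-2}\log 2k}$ if it is required for separated arrangements.*

### Lower Bounds

**Theorem 4.** *Fix any of the three losses and any $\epsilon<1$.*

*(a) Let $\phi\le\sqrt3/2$, let $r\ge j_0=\lceil\ln(k+1)\rceil$, and put $h=1+\lfloor\log_{256}(r/j_0)\rfloor$. There is a dataset in dimension at most $256r$ for which every $\epsilon$-coreset has at least $(k/h)^h$ instances.*

*(b) If Assumption 1 is dropped, some dataset in $\mathbb R^{r+1}$ requires $\binom{k+r}{r}$ instances.*

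When $\log k=\Theta(\log r)$ and $1/\phi\le r^{O(1)}$, the bound in (a) is $N^{\Omega(\log r)}$. In this range the exponent of Theorem 2(a) is optimal up to a constant factor. For constant $\phi$, so is that of Theorem 3(b).

## Conclusions

Data selection for subspace clustering requires neither clean data nor independent subspaces. Pairwise separation reduces the necessary number of instances from exponential to quasi-polynomial, and a selection can be found in linear time. For small angles, our efficient algorithm has exponent $\log^2r$ where $\log r$ is possible, and we have not closed this gap. The theorems reduce the clustering problem to a small instance, but they do not supply an efficient base method. We have not optimized constants or run experiments.

## Proof of Theorems

### Key Lemmas

The first lemma is standard (Anthony and Bartlett 1999, Chapters 4 and 8).

**Lemma 5.** *Consider a family of sets indexed by $v$ real parameters. Suppose that membership of each fixed element is decided by a fixed Boolean formula in $e$ inequalities, each polynomial of degree at most $g$ in the parameters. Then, for any distribution, $O\big(\eta^{-2}(v\log(2eg)+\log(1/\xi))\big)$ independent samples estimate the probabilities of all the sets within $\eta$, with probability $1-\xi$.*

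**Lemma 6.** *Every dataset $Z$ has a $(j,\alpha)$-cover of length at most $1/\alpha$.*

*Proof.* Let $m=|Z|$. While more than $\alpha m$ instances remain, choose a subspace $\mathcal V_i$ of dimension at most $j$ and a radius $\delta_i$ such that more than $\alpha m$ remaining instances are within $\delta_i$ of $\mathcal V_i$. Take $\delta_i$ minimal, which is possible by compactness, and remove those instances. This produces at most $1/\alpha$ subspaces.

Given $\mathcal S$ and $\delta$, stop just before the first step with $\delta_i>\delta$, or at the end if there is none. All instances removed so far are within $\delta$ of the list. At most $\alpha m$ of the others are within $\delta$ of $\mathcal S$. □

**Lemma 7.** *For $1\le j\le r$, a $(j,\alpha)$-cover of length $(2j)^{O(\log(1/\alpha))}$ can be computed with probability $1-\xi$ from uniform samples of $Z$, in time $(j/\alpha)^{O(\log(1/\alpha))}\,\mathrm{poly}(d,\beta,\log(2/\xi))$.*

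*Proof.* We first allow time polynomial in $m=|Z|$.

*Step 1: reweighting.* Fix $\delta>0$ and a measure $\nu$ on $Z$ of total mass at most $1$. Ignore instances of mass zero. For weights $w_{\mathbf x}$, put
$$\boldsymbol\Sigma=\mathbf I+\sum_{\mathbf x}w_{\mathbf x}\mathbf x\mathbf x^T,\qquad \mathbf v_{\mathbf x}=\sqrt{w_{\mathbf x}}\,\boldsymbol\Sigma^{-1/2}\mathbf x,\qquad \tau_{\mathbf x}=\|\mathbf v_{\mathbf x}\|^2 .$$
Start with $w_{\mathbf x}=\nu(\mathbf x)/(100\delta^2)$. While some $\tau_{\mathbf x}>1.4j\nu(\mathbf x)$, lower $w_{\mathbf x}$ until $\tau_{\mathbf x}=1.3j\nu(\mathbf x)$.

As a function of its own weight $w$, the score $\tau_{\mathbf x}$ has the form $cw/(1+cw)$. So each update multiplies the weight by less than $13/14$. After an update, $w_{\mathbf x}\ge1.3j\nu(\mathbf x)/\|\mathbf x\|^2$. Hence each instance is updated $O(\log(2+\|\mathbf x\|/\delta))$ times.

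Let $U$ be the set of instances never updated. Lowering one weight cannot decrease another score. At termination we therefore have
$$\tau_{\mathbf x}\le1.4j\nu(\mathbf x)\ \text{ for all }\mathbf x,\qquad \tau_{\mathbf x}\ge1.3j\nu(\mathbf x)\ \text{ for }\mathbf x\notin U. \tag{1}$$

Let $\mathcal W$ be spanned by the eigenvectors of $\boldsymbol\Sigma$ with eigenvalue at least $15$. Since $\mathrm{tr}(\mathbf I-\boldsymbol\Sigma^{-1})=\sum\tau_{\mathbf x}\le1.4j$, we have $\dim\mathcal W\le1.5j$. For $\mathbf x\in U$,
$$\mathrm{dist}(\mathbf x,\mathcal W)^2\le15\,\mathbf x^T\boldsymbol\Sigma^{-1}\mathbf x\le2100j\delta^2\le(46\sqrt r\,\delta)^2. \tag{2}$$

*Step 2: increasing the mass of a cluster.* For each $\mathbf y$, define a new measure by
$$\nu_{\mathbf y}(\mathbf x)=\langle\mathbf v_{\mathbf x},\mathbf v_{\mathbf y}\rangle^2/\tau_{\mathbf y}.$$
Its total mass is at most $1$, because $\sum\mathbf v_{\mathbf x}\mathbf v_{\mathbf x}^T\preceq\mathbf I$. Also $\nu_{\mathbf y}(\mathbf x)\le\tau_{\mathbf x}\le1.4j\nu(\mathbf x)$.

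Let $A$ be a set of instances within $\delta$ of a subspace $\mathcal S$ of dimension at most $j$. Suppose that $\pi=\nu(A)\ge\alpha$ and $\nu(U)<\alpha/20$. Draw $\mathbf y$ with probability proportional to $\tau_{\mathbf y}$. We claim that
$$\Pr[\nu_{\mathbf y}(A)\ge1.1\pi]\ge\alpha^2/13. \tag{3}$$

Put $\mathbf M=\sum_{\mathbf x\in A}\mathbf v_{\mathbf x}\mathbf v_{\mathbf x}^T$. By (1), $\mathrm{tr}\,\mathbf M\ge1.235j\pi$. Let $\mathbf P$ be the orthogonal projection onto $\boldsymbol\Sigma^{-1/2}\mathcal S$. Since $\|\boldsymbol\Sigma^{-1/2}\|\le1$,
$$\mathrm{tr}((\mathbf I-\mathbf P)\mathbf M)\le\sum_{\mathbf x\in A}w_{\mathbf x}\delta^2\le\pi/100\le0.01\,\mathrm{tr}\,\mathbf M .$$
By the Cauchy–Schwarz inequality,
$$\mathbb E[\nu_{\mathbf y}(A)\mid\mathbf y\in A]=\frac{\|\mathbf M\|_F^2}{\mathrm{tr}\,\mathbf M}\ge\frac{(\mathrm{tr}\,\mathbf P\mathbf M)^2}{j\,\mathrm{tr}\,\mathbf M}\ge0.99^2\cdot1.235\,\pi\ge1.2\pi .$$
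As $\nu_{\mathbf y}(A)\le1$, the conditional probability of $\nu_{\mathbf y}(A)\ge1.1\pi$ is at least $0.1\pi$. Finally, $\Pr[\mathbf y\in A]\ge1.235\pi/1.4\ge0.8\pi$. This proves (3).

*Step 3: trials.* Let $T=1+\lceil\log_{1.1}(1/\alpha)\rceil$. A *trial* starts with mass $1/m$ on each remaining instance and runs for at most $T$ rounds. Each round performs Step 1. If $\nu(U)\ge\alpha/20$, the trial succeeds and outputs $\mathcal W$. Otherwise it replaces $\nu$ by a random $\nu_{\mathbf y}$.

Every mass stays below $(1.4j)^T/m$. By (2), a successful trial therefore finds at least $m/L$ remaining instances within $46\sqrt r\,\delta$ of $\mathcal W$, where $L=20(1.4j)^T/\alpha$.

Suppose that more than $\alpha m$ remaining instances lie within $\delta$ of some subspace of dimension at most $j$. Their mass cannot grow by a factor $1.1$ in each of $T$ rounds. So by (3), the trial succeeds with probability at least $(\alpha^2/13)^T$.

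*Step 4: all scales.* Start at $\delta_1=2^{-\beta}/(70r)$, and double $\delta$ until a scale above $2^\beta$ has been processed. At each scale, run trials. After a success, add $\mathcal W$ to the list and remove the instances within $46\sqrt r\,\delta$ of it. Move to the next scale after $(13/\alpha^2)^T\cdot O(\log(Lr\beta/\xi))$ consecutive failures. Include the zero subspace in the list.

There are at most $L$ successes in all. By a union bound, with probability $1-\xi/2$, every scale $\delta$ ends with at most $\alpha m$ remaining instances within $\delta$ of any subspace of dimension at most $j$. Rounding $\delta$ up to the next scale gives the cover property for $\delta_1\le\delta\le2^\beta$, since $92\sqrt r\le\Gamma$. For larger $\delta$ it is trivial.

To handle $\delta<\delta_1$, replace each $\mathcal W$ found at the first scale by the span of the instances removed with it. This does not increase its dimension. Otherwise, $\dim\mathcal W+1\le2r$ independent instances would have least singular value at most $46\sqrt r\,\delta_1\sqrt{2r}<2^{-\beta}$. The instances removed at the first scale now have distance zero to the list, so the cover property holds for all $\delta\ge0$.

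*Step 5: sampling.* The sets in the definition of a cover, over all $\mathcal S$, $\delta$, and lists of length $O(L)$, are described by $O(L)$ quadratic inequalities in $O(Ldr)$ parameters. By Lemma 5, a $(j,\alpha/2)$-cover of a sample of size $\mathrm{poly}(L,d)\log(2/\xi)$ is a $(j,\alpha)$-cover of $Z$ with probability $1-\xi/2$. Run Steps 1–4 on such a sample. □

Call a pair $(Z,\mathcal V)$ with $Z\subset\mathbf X$ *$\gamma$-good* if $|Z|\ge n/\gamma$ and the following holds. Whenever $\mathcal A$ is separated and at most $n/\gamma$ instances of $\mathbf X$ are farther than $\delta$ from $\mathcal A$, either

- (i) all of $Z$ is within $\gamma\delta$ of $\mathcal A$, or
- (ii) all of $Z$ is within $\gamma\delta$ of $\mathcal V$.

**Lemma 8.** *Let $(Z,\mathcal V)$ be $\gamma$-good, with $1\le D=\dim\mathcal V\le2r$ and $|Z|\ge q$. Then Lines 3–8 of Algorithm 2 produce a $\gamma'$-good pair $(Z',\mathcal V')$ with $\dim\mathcal V'\le3D/4$, where*
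$$\gamma'=\gamma\max\{1/\alpha,\ K,\ 12q|\mathcal L|\},\qquad K=40\Gamma\sqrt q/\phi .$$

*Proof.* The dimension bound follows from the definition of a cover. Let $m=|Z|$, so that $s\ge m/(2q)$.

*Step 1: the size of $Z'$.* We have
$$\prod_{b=1}^q\big(1+\mathrm{tr}(\mathbf G_{b-1}^{-1}\mathbf C_b)\big)\le\frac{\det\mathbf G_q}{\det\mathbf G_0}\le(1+q/\theta)^D\le2^q .$$
So the index $b$ in Line 6 exists. By Markov's inequality, $|H|\ge s/2\ge m/(4q)$.

The leverage scores of any $4D$ vectors in $\mathcal V$ sum to at most $D$, so at least half of them are at most $1/2$. If a vector has leverage at most $1/2$, its outer product is dominated by the sum of the other outer products. By symmetry, the average depth in $H$ is at least $1/2$. Hence at least a third of $H$ has depth at least $1/4$, and
$$|Z'|\ge\frac{m}{12q|\mathcal L|}\ge\frac n{\gamma'} .$$

*Step 2: reduction to one case.* Let $\mathcal A$ be separated, with at most $n/\gamma'$ instances farther than $\delta_0$ from it. Put $\delta=\gamma\delta_0$. If (i) holds for $Z$, it holds for $Z'$. So assume that all of $Z$ is within $\delta$ of $\mathcal V$. At most $n/\gamma'\le\alpha m$ instances of $Z$ are farther than $\delta$ from $\mathcal A$.

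Let $\rho=\max_{\mathbf x\in Z_b}\mathrm{dist}(\mathbf x,\mathcal L)$. If $\rho\le K\delta$, then (ii) holds for $(Z',\mathcal V')$. We assume $\rho>K\delta$ and prove (i).

*Step 3: at most one member is large in $\mathcal V$.* For distinct members $\mathcal S_a,\mathcal S_c$ and any $\mathbf x$,
$$\phi\|\mathbf x\|\le2\,\mathrm{dist}(\mathbf x,\mathcal S_a)+\mathrm{dist}(\mathbf x,\mathcal S_c). \tag{4}$$
Indeed, let $\mathbf p$ be the projection of $\mathbf x$ onto $\mathcal S_a$. Then $\|\mathbf x\|\le\|\mathbf p\|+\mathrm{dist}(\mathbf x,\mathcal S_a)$, and Assumption 1 gives $\phi\|\mathbf p\|\le\mathrm{dist}(\mathbf x,\mathcal S_a)+\mathrm{dist}(\mathbf x,\mathcal S_c)$.

Consider the quadratic form $\mathrm{dist}(\cdot,\mathcal S_a)^2$ on $\mathcal V$. Let $\mathcal V_a\subset\mathcal V$ be spanned by its eigenvectors with eigenvalue at most $\phi^2/16$. By (4), the spaces $\mathcal V_a$ intersect pairwise in $\{\mathbf 0\}$. So at most one has dimension above $D/2$. Let $\mathcal S$ be the corresponding member of $\mathcal A$, or any member if there is none.

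If $\mathbf x\in Z$ is within $\delta$ of $\mathcal S_a$, then $\bar{\mathbf x}$ is within $2\delta$ of $\mathcal S_a$, and hence within $8\delta/\phi$ of $\mathcal V_a$. Thus $\mathbf x$ is within $9\delta/\phi$ of $\mathcal V_a$. Apply the cover property to $\mathcal V_a$ for each $\mathcal S_a\ne\mathcal S$. We find that all but $k\alpha m$ instances of $Z$ satisfy
$$\mathrm{dist}(\mathbf x,\mathcal S)\le\delta\quad\text{or}\quad\mathrm{dist}(\mathbf x,\mathcal L)\le9\Gamma\delta/\phi . \tag{5}$$

*Step 4: almost all of $H$ is close to $\mathcal S$.* Every $\mathbf x$ in $Z_1\cup\dots\cup Z_{b-1}$ has
$$\|\mathbf x\|\ge\mathrm{dist}(\mathbf x,\mathcal L)\ge\rho>K\delta\ge9\Gamma\delta/\phi .$$
By (5), all but $k\alpha m$ of these instances satisfy $\mathrm{dist}(\mathbf u_{\mathbf x},\mathcal S)\le2\delta/\|\mathbf x\|\le2/K$. The others satisfy $\mathrm{dist}(\mathbf u_{\mathbf x},\mathcal S)\le1$.

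For $\mathbf y\in H$ we have $\mathbf u_{\mathbf y}\mathbf u_{\mathbf y}^T\preceq2\mathbf G_{b-1}$. Extend both sides by zero on $\mathcal V^\perp$, and evaluate them on unit vectors orthogonal to $\mathcal S$. This gives
$$\mathrm{dist}(\mathbf u_{\mathbf y},\mathcal S)^2\le2\theta+\frac{8q}{K^2}+4qk\alpha\le\frac{3\phi^2}{200}<\frac{\phi^2}{64}.$$
Therefore $\mathrm{dist}(\mathbf y,\mathcal S)\le\delta+\phi\|\mathbf y\|/8$.

If $\phi\|\mathbf y\|/8<\delta$, this distance is at most $2\delta$. Otherwise it is at most $\phi\|\mathbf y\|/4$, and (4) shows that $\mathcal S$ is the member nearest to $\mathbf y$. In either case,
$$\mathrm{dist}(\mathbf y,\mathcal S)\le\max\{2\delta,\ \mathrm{dist}(\mathbf y,\mathcal A)\}.$$
Hence all but $\alpha m$ instances $\mathbf z\in H$ have $\mathrm{dist}(\bar{\mathbf z},\mathcal S)\le3\delta$.

*Step 5: all of $H'$ is close to $\mathcal S$.* A random tuple in Line 7 contains one of these exceptions with probability at most $4D\alpha m/|H|\le16Dq\alpha<1/8$. Each $\mathbf y\in H'$ has depth at least $1/8$, so some tuple without exceptions satisfies $\bar{\mathbf y}\bar{\mathbf y}^T\preceq\sum_i\bar{\mathbf z}_i\bar{\mathbf z}_i^T$. Taking the trace against the projection onto $\mathcal S^\perp$ gives $\mathrm{dist}(\bar{\mathbf y},\mathcal S)^2\le36D\delta^2$. Thus
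$$\mathrm{dist}(\mathbf y,\mathcal A)\le7\sqrt D\,\delta\le K\delta\le\gamma'\delta_0 ,$$
which is (i). □

**Lemma 9.** *Suppose that $\sigma_i>0$ and that $\ell(\mathbf x_i,\mathcal A)\le\sigma_i\,\mathrm{cost}(\mathbf X,\mathcal A)$ for all $i$ and all $\mathcal A$ in some family of arrangements. Put $\sigma=\sum_i\sigma_i$. Draw $m=\mathrm{poly}(k,d)\,\sigma^2\epsilon^{-2}\log(2/\xi)$ indices with probabilities $\sigma_i/\sigma$, and give each draw weight $\sigma/(m\sigma_i)$. With probability $1-\xi$, the result is an $\epsilon$-coreset for that family.*

*Proof.* Arrangements of cost zero need no argument. For the others, the function $i\mapsto\ell(\mathbf x_i,\mathcal A)/(\sigma_i\,\mathrm{cost}(\mathbf X,\mathcal A))$ takes values in $[0,1]$ and has mean $1/\sigma$. We must estimate this mean within $\epsilon/\sigma$. By integrating over level sets, it suffices to estimate the probabilities of all sets $\{i:\ell(\mathbf x_i,\mathcal A)>t\sigma_i\}$, $t\ge0$, within $\epsilon/\sigma$.

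These sets have $kdr+1$ parameters. For the Euclidean losses they are defined by $k$ quadratic inequalities. For the $\ell_1$ loss, $\min_{\mathbf c}\|\mathbf x-\mathbf U\mathbf c\|_1$ is attained at a basic solution, determined by an invertible square submatrix of $\mathbf U$. Enumerating submatrices and residual signs gives $k2^{O(d)}$ inequalities of degree $O(r)$. Lemma 5 applies in all cases. □

### Proof of Theorem 1

*Proof.* Consider Line 1. If at most $n/4$ instances are farther than $\delta$ from $\mathcal A$, the cover property shows that at least $n/2$ instances are within $\Gamma\delta$ of $\mathcal L$. So the initial pair is $\max\{4,\Gamma,2|\mathcal L|\}$-good, through alternative (ii), and $\dim\mathcal V\le3r/2$.

By Lemma 8 there are $O(\log r)$ iterations, and each multiplies $\gamma$ by at most $N^{O(1)}|\mathcal L|$. The length $|\mathcal L|$ is $N^{O(1)}$ with Lemma 6 and $N^{O(\log r)}$ with Lemma 7. This gives the two values of $\gamma$.

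If the algorithm stops with $\mathcal V=\{\mathbf 0\}$, then (ii) implies (i). If it stops with $|Z|<q$, then $n<q\gamma$. After replacing $\gamma$ by $q\gamma$, the hypothesis of the theorem says that every instance is within $\delta$ of $\mathcal A$, and the conclusion is immediate.

For the running time, Line 4 uses linear-time selection of $q$ quantiles. In Line 7, the condition for a fixed tuple says that $\bar{\mathbf y}$ lies in a possibly degenerate ellipsoid. This is given by two quadratic inequalities in $\bar{\mathbf y}$. By Lemma 5, $O(D+\log(1/\xi))$ random tuples estimate all depths within $1/20$, and we threshold the estimates at $3/16$. Apart from computing covers, the other lines cost $d|\mathcal L|N^{O(1)}$ per instance. Dividing $\xi$ among the $O(\log r)$ iterations completes the proof. □

### Proof of Theorem 2

*Proof.* Apply Theorem 1 to a subset $X'$ of $n'$ instances. For $p\in\{1,2\}$, put
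$$\delta^p=\frac{\gamma}{n'}\sum_{\mathbf x\in X'}\mathrm{dist}(\mathbf x,\mathcal A)^p .$$
At most $n'/\gamma$ instances of $X'$ are farther than $\delta$ from $\mathcal A$. So every returned instance $\mathbf y$ has $\mathrm{dist}(\mathbf y,\mathcal A)\le\gamma\delta$. Since $\|\cdot\|\le\|\cdot\|_1\le\sqrt d\,\|\cdot\|$, all three losses satisfy
$$\ell(\mathbf y,\mathcal A)\le\frac{\gamma^3\sqrt d}{n'}\,\mathrm{cost}(\mathbf X,\mathcal A).$$
Use this coefficient as the score of $\mathbf y$, remove the returned instances, and repeat. The scores sum to at most $\gamma^3\sqrt d\,(1+\ln n)$. There are $O(\gamma\log n)$ calls, and the input size shrinks by a factor of at least $1-1/\gamma$ with each call. Lemma 9 now gives a coreset of size
$$(d\gamma k)^{O(1)}\,\epsilon^{-2}\,(1+\ln n)^2\log(2/\xi). \tag{6}$$

It remains to remove the dependence on $n$. Each loss is homogeneous, so weights can be absorbed by rescaling the instances, and the construction can be repeated. When $n_i$ instances remain, use accuracy $\epsilon/(10\log_2n_i)$ and sampling failure probability $1/(100\log_2n_i)$. Continue as long as (6) is at most $\sqrt{n_i}$.

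Since $\log n_i$ at least halves in each round, the accuracies sum to at most $\epsilon/5$ and the failure probabilities to at most $0.02$. At the end, $n_i\le(d\gamma k/\epsilon)^{O(1)}$. Apply one last round with accuracy $\epsilon/5$ and failure probability $0.01$, if it reduces the size. The final size is $(d\gamma k)^{O(1)}\epsilon^{-2}\log^2(2/\epsilon)$, and the accumulated error is at most $\epsilon$. Theorem 1(a) gives part (a).

For part (b), let the $i$-th call of Algorithm 2 fail with probability $1/(40i^2)$. The total failure probability is then below $0.1$. In the first round, the geometric decay of the input sizes absorbs the factors $\log i$, so the terms linear in the input size sum to $nd\,\gamma^{O(1)}$. Later rounds have at most $\sqrt n$ instances. The weights introduced in a round lie between $n_i^{-O(1)}$ and $n_i^{O(1)}$, so rescaling increases $\beta$ by $O(\log n)$ in total. Summing the remaining terms of Theorem 1(b) gives the stated time. □

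### Proof of Theorem 3

*Proof.* We construct scores for Lemma 9. First suppose that the data span a space $\mathcal V$ of dimension $D$. Let $\tau_i$ be their leverage scores. Then $\sum_i\tau_i=D$, and $\|\mathbf A\mathbf x_i\|^2\le\tau_i\sum_l\|\mathbf A\mathbf x_l\|^2$ for every linear map $\mathbf A$.

*Step 1: a family of quadratic forms.* For a linear map $\mathbf A$ on $\mathcal V$, let
$$f_i(\mathbf A)=\mathrm{dist}(\mathbf A\mathbf x_i,\mathbb R\mathbf x_i)^2,\qquad F=\sum_if_i,\qquad R(\mathbf A)=\sum_i\|\mathbf A\mathbf x_i\|^2 .$$
The form $R-F$ is the sum of the rank-one forms $\langle\mathbf x_i,\mathbf A\mathbf x_i\rangle^2/\|\mathbf x_i\|^2\le\tau_iR(\mathbf A)$. So its trace relative to the inner product $R$ is at most $D$. Its eigenvectors with eigenvalue at least $1/2$ therefore span a space $\mathcal E$ of dimension at most $2D$.

On $\mathcal E$ we have $f_i\le e_iF$, where $e_i=\mathrm{tr}\big((F|_{\mathcal E})^\dagger f_i|_{\mathcal E}\big)$ and $\sum_ie_i\le2D$. On its $R$-orthogonal complement, $f_i\le\tau_iR\le2\tau_iF$. The two spaces are also $F$-orthogonal. Consequently,
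$$f_i\le c_iF,\qquad c_i=2e_i+4\tau_i,\qquad \sum_ic_i\le8D. \tag{7}$$
This also holds for maps into the ambient space, because the component orthogonal to $\mathcal V$ is controlled by $\tau_i\le c_i$.

*Step 2: comparison with the loss.* Let $\mathcal A$ be $\kappa$-independent, and let $\boldsymbol\Pi$ be the orthogonal projection onto $\sum_a\mathcal S_a$. Let $\mathbf Q_a\mathbf x$ be the $\mathcal S_a$-component of $\boldsymbol\Pi\mathbf x$, so that $\|\mathbf Q_a\|\le\kappa$. Put
$$g(\mathbf x)=\|\mathbf x-\boldsymbol\Pi\mathbf x\|^2+\sum_a\mathrm{dist}(\mathbf Q_a\mathbf x,\mathbb R\mathbf x)^2 .$$
Write $\mathbf x=\mathbf s+\mathbf e$ with $\mathbf s\in\mathcal S_b$ and $\|\mathbf e\|=\mathrm{dist}(\mathbf x,\mathcal A)$. Then $\mathbf Q_a\mathbf x=\mathbf Q_a\mathbf e$ for $a\ne b$, and $\mathbf Q_b\mathbf x-\mathbf x=(\mathbf Q_b-\mathbf I)\mathbf e$. Hence $g(\mathbf x)\le5k\kappa^2\,\mathrm{dist}(\mathbf x,\mathcal A)^2$.

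Conversely, if $\|\boldsymbol\Pi\mathbf x\|^2\le\|\mathbf x\|^2/2$, then $\mathrm{dist}(\mathbf x,\mathcal A)^2\le2g(\mathbf x)$. Otherwise some $\lambda_a=\langle\mathbf x,\mathbf Q_a\mathbf x\rangle/\|\mathbf x\|^2$ exceeds $1/(2k)$, and
$$\mathrm{dist}(\mathbf x,\mathcal A)^2\le\|\mathbf x-\mathbf Q_a\mathbf x/\lambda_a\|^2\le4k^2g(\mathbf x).$$
By (7), $g(\mathbf x_i)\le c_i\sum_lg(\mathbf x_l)$. So the numbers $20k^3\kappa^2c_i$ are valid scores.

*Step 3: separated arrangements.* Let $t=\lceil2\phi^{-2}\ln2k\rceil$. Map $\mathbf x$ to $\mathbf x^{\otimes t}/\|\mathbf x\|^{t-1}$ and $\mathcal S_a$ to $\mathcal S_a^{\otimes t}$. A squared distance $\|\mathbf x\|^2(1-c^2)$ becomes $\|\mathbf x\|^2(1-c^{2t})$, so it grows by a factor between $1$ and $t$. The cosines between lifted subspaces are at most $(1-\phi^2)^{t/2}\le1/(2k)$, so the lifted arrangement is $\sqrt2$-independent. The lifted data have rank at most $D^t$. Steps 1 and 2 thus give scores with sum $O(tk^3D^t)$.

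*Step 4: arbitrary rank.* Let $\bar{\mathbf x}_i$ be the projection of $\mathbf x_i$ onto the leading $\min\{d,kr\}$ left singular vectors of $\mathbf X$. Put $E=\sum_i\|\mathbf x_i-\bar{\mathbf x}_i\|^2$. Every arrangement lies in a subspace of dimension at most $kr$. Hence $E\le\mathrm{cost}(\mathbf X,\mathcal A)$ and $\mathrm{cost}(\bar{\mathbf X},\mathcal A)\le4\,\mathrm{cost}(\mathbf X,\mathcal A)$.

Let $\bar\sigma_i$ be valid scores for $\bar{\mathbf X}$, with score zero for zero vectors. Then
$$\sigma_i=8\bar\sigma_i+2\|\mathbf x_i-\bar{\mathbf x}_i\|^2/E$$
are valid scores for $\mathbf X$, where the last term is omitted if $E=0$. Their sum is $\mathrm{poly}(M)$, and they are computed by linear algebra in time $n\cdot\mathrm{poly}(d,M)$. Lemma 9 finishes the proof. □

### Proof of Theorem 4

*Proof.* In both parts we construct, for each instance, an arrangement that misses it and contains all the other instances. Every coreset must then keep every instance.

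(a) We may assume $k\ge h$. Put $a=1+\lfloor k/h\rfloor\le k+1$. For every $j\ge j_0$, the space $\mathbb R^{256j}$ contains $a$ subspaces of dimension $j$ with all pairwise cosines at most $1/2$. To see this, choose them independently and uniformly. A $1/4$-net of the unit sphere of $\mathbb R^j$ has at most $9^j$ points. Two random unit vectors in $\mathbb R^{256j}$ have absolute inner product above $1/4$ with probability at most $2e^{-8j}$. So a given pair of subspaces fails with probability at most $2\cdot81^je^{-8j}\le2e^{-3j}$, and the union bound is at most $a^2e^{-3j}<1$.

Apply this fact recursively to build an $a$-ary tree of nested subspaces of height $h$. The root has dimension $256^hj_0\le256r$, and all other nodes have dimension at most $r$. Choose one unit vector in each leaf. This gives $a^h\ge(k/h)^h$ instances.

Given a leaf, take the siblings of all nodes on its path from the root. There are $h(a-1)\le k$ of them. Any two lie in distinct children of a common node, so they form a separated arrangement. They contain every other instance and miss the chosen one.

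(b) We use the interpolation lattice of Chung and Yao (1977). Take $k+r$ hyperplanes through the origin of $\mathbb R^{r+1}$ such that any $r+1$ of their normals are independent. For each set $I$ of $r$ hyperplanes, choose a nonzero vector $\mathbf x_I$ in their intersection. The $k$ hyperplanes outside $I$ miss $\mathbf x_I$ and cover every $\mathbf x_J$ with $J\ne I$. □
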